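# JOINT SPARSE RECOVERY WITH ROBUSTNESS IN EVERY SINGULAR VALUE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Uniform guarantees for the multiple measurement vectors (MMV) problem usually bound the Frobenius norm of the error by that of the noise. Such bounds are loose in the spectral norm and are uninformative under strong low-rank interference. We show that, under the restricted isometry property (RIP), a deterministic polynomial-time estimator satisfies
$$\sigma_{\lfloor(1+\varepsilon)j\rfloor+1}(\hat{\mathbf X}-\mathbf X)\le C\,\sigma_{j+1}(\mathbf W)\qquad\text{for all } j\ge0,$$
for every joint $K$-sparse signal $\mathbf X$ and every noise matrix $\mathbf W$, with no knowledge of the noise. For fixed $\varepsilon$, $\mathcal O(K\log\frac nK)$ measurements suffice, whatever the number of measurement vectors. One estimate is therefore robust in all unitarily invariant norms and in rank. The estimator is built from a variant of simultaneous orthogonal matching pursuit (SOMP) in which the indices accumulate votes. We also prove that the bound requires $\Omega(\frac K\varepsilon\log\frac{\varepsilon n}K)$ measurements for any decoder. This is attained when $j$ is given, and within a factor $\mathcal O(\log\frac2\varepsilon)$ otherwise.

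***Index Terms***— Multiple measurement vectors (MMV), restricted isometry property (RIP), spectral norm, low-rank interference.

## 1. INTRODUCTION

In the MMV problem, one observes
$$\mathbf Y=\mathbf\Phi\mathbf X+\mathbf W,\tag{1}$$
where $\mathbf\Phi\in\mathbb R^{m\times n}$ is known, $\mathbf W\in\mathbb R^{m\times r}$ is noise, and $\mathbf X\in\mathbb R^{n\times r}$ is joint $K$-sparse, meaning that at most $K$ of its rows are non-zero. Uniform guarantees are commonly expressed through the restricted isometry constant $\delta_\nu$. This is the least $\delta$ for which
$$(1-\delta)\|\mathbf x\|_2^2\le\|\mathbf\Phi\mathbf x\|_2^2\le(1+\delta)\|\mathbf x\|_2^2\tag{2}$$
holds for all $\nu$-sparse $\mathbf x$.

Zhang and Wang [1] studied SOMP [2] with $\lceil2.8K\rceil$ iterations. Building on the single-vector analyses in [3, 4], they obtained
$$\|\hat{\mathbf X}-\mathbf X\|_F\le C\|\mathbf W\|_F\tag{3}$$
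under $\delta_{\lceil3.8K\rceil}<2\cdot10^{-5}$, and thus from $\mathcal O(K\log\frac nK)$ Gaussian measurements. Bounds of the form (3) are also known for mixed-norm minimization [5], thresholding methods [6] and signal space matching pursuit [7].

Inequality (3) treats the noise as one long vector. In array processing, however, $\mathbf W$ typically consists of a few strong interferers on top of a weak background of high rank. An oracle that knows the support respects this structure, since its least squares estimate obeys
$$\sigma_i(\hat{\mathbf X}_{\rm oracle}-\mathbf X)\le(1-\delta_K)^{-1/2}\,\sigma_i(\mathbf W)\quad\text{for all } i.\tag{4}$$
In particular, an interferer of any power corrupts only one dimension of the estimate.

SOMP has no such property, even for $\mathbf\Phi=\mathbf I$. Let $K$ rows of $\mathbf X$ have all entries equal to $\frac12$. Let $\mathbf W$ be supported on $t$ other rows, filled with distinct rows of an $r\times r$ Hadamard matrix. SOMP spends its first $t$ iterations on the noise rows, so its error in the spectral norm is at least $\frac12\sqrt K\,\|\mathbf W\|_2$. If the $t$ noise rows are instead all ones, then $\mathbf W$ has rank one, and SOMP misses any signal on the $K$ rows whose entries lie in $(-1,1)$. Column-by-column OMP and the best $t$-row Frobenius fit fail on the same examples.

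This paper shows that (4) can nearly be matched in polynomial time without knowing the support. The main tool is Algorithm 1, which changes the identification step of SOMP in two ways. First, the columns $\phi_i$ of $\mathbf\Phi$ are correlated with a *probe* of the residual $\mathbf R$. A probe is a matrix $\mathbf Z$ with $\|\mathbf Z\|_F=1$ whose columns lie in the column space of $\mathbf R$. Second, the correlations are accumulated as votes, and an index is selected when its total reaches one.

> **Algorithm 1: Voting SOMP**
>
> **Input:** $\mathbf\Phi$, $\mathbf Y$, iteration number $t$, and a rule for choosing probes.
>
> **Initialize:** $k=0$, $S^0=\emptyset$, $\mathbf R^0=\mathbf Y$, and $c_i=0$ for all $i$.
>
> **while** $k<t$ and $\mathbf R^k\ne\mathbf 0$ **do**
>
> 1. Form the probe $\mathbf Z^k$ of $\mathbf R^k$ and the scores $g_i^k=\|\phi_i^\top\mathbf Z^k\|_2^2$. Stop if all scores vanish.
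> 2. Let $\Lambda^k$ index the $t$ largest scores. Let $s$ attain $\mu_k=\min\{(1-c_i)/g_i^k: i\in\Lambda^k,\ g_i^k>0\}$.
> 3. Add $\mu_kg_i^k$ to $c_i$ for each $i\in\Lambda^k$, and set $S^{k+1}=S^k\cup\{s\}$.
> 4. Let $\mathbf R^{k+1}$ be the least squares residual on $S^{k+1}$, and increase $k$ by one.
>
> **Output:** $T=S^k$ and the least squares estimate on $T$.

Our main result (Theorem 1) merges logarithmically many runs of Algorithm 1 into one estimate with
$$\sigma_{\lfloor(1+\varepsilon)j\rfloor+1}(\hat{\mathbf X}-\mathbf X)\le C\,\sigma_{j+1}(\mathbf W)\quad\text{for all } j\ge0.\tag{5}$$
A single run suffices for one prescribed $j$, or for one prescribed norm that is invariant under orthogonal maps on the left (Theorem 2). In the spectral norm, the estimate can be pruned to $K$ rows (Theorem 3). Finally, the factor $1+\varepsilon$ that separates (5) from (4) has an unavoidable cost: for any decoder, (5) forces a lower restricted isometry bound of order $K/\varepsilon$ (Theorem 4).

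To our knowledge, even the case $j=0$ of (5), with $C$ independent of the dimensions, was not previously available in polynomial time. Subspace methods [9] tolerate spectral perturbations of the signal subspace, under conditions on the signal and the noise level. Convex separation of sparse and low-rank components [10, 11] relies on incoherence assumptions, which we do not make. The case $\mathbf\Phi=\mathbf I$ is related to low-rank approximation with outliers [12]. The greedy bounds in Banach spaces of [13] require uniform smoothness, which the spectral and nuclear norms lack.

Several ingredients have earlier sources. Scoring indices against a subspace of the residual comes from MUSIC and rank-aware pursuit [7–9]. Charging wrong selections to correct ones through counters follows the primal-dual method for vertex cover [14] and filtering in robust statistics [15]. A related randomized argument for sparse optimization appears in [16]. Our pruning step uses the barrier method of [17] with a weighted potential as in [18].

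We use the following notation. The row support of $\mathbf X$ is $S$. For an index set $T$, $\mathbf P_T$ is the orthogonal projector onto the span of the columns $\mathbf\Phi_T$, and $\mathbf R_T=(\mathbf I-\mathbf P_T)\mathbf Y$. The least squares estimate with rows in $T$ is $\mathbf X[T]$. The spectral norm is $\|\cdot\|_2$. Singular values are listed in decreasing order and continued by zeros. Throughout, $\delta_\nu\le\delta<1$ for an order $\nu\le n$ specified in each statement, and $\kappa=\frac{1+\delta}{1-\delta}$. Running times count the singular value decomposition (SVD) as a polynomial-time operation.

## 2. RESIDUAL ANALYSIS OF VOTING SOMP

In this section $\nu\ge t+K$. We first show that some probe is almost orthogonal to the true columns, however the probes are chosen.

**Proposition 1.** *Unless Algorithm 1 ends with a zero residual, there is an iteration $k$ with*
$$\|\mathbf P_{S\cup S^k}\mathbf Z^k\|_F^2\le\frac{2\kappa K}{t}.\tag{6}$$

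*Proof:* If all scores vanish at some iteration, the left side of (6) is zero there. Otherwise, $t$ iterations are completed. Since $\mathbf\Phi_{S^k}^\top\mathbf Z^k=\mathbf 0$, each iteration selects a new index. No counter exceeds one, and the counter of each selected index equals one.

By (2), $\sum_{i\in\Lambda^k}g_i^k\le1+\delta$. The final counters therefore satisfy
$$t\le\sum_ic_i\le(1+\delta)\sum_k\mu_k,\qquad \sum_k\mu_k\sum_{i\in S\cap\Lambda^k}g_i^k=\sum_{i\in S}c_i\le K.$$
Hence $\sum_{i\in S\cap\Lambda^k}g_i^k\le(1+\delta)K/t$ for some $k$. Each score outside $\Lambda^k$ is at most the average score in $\Lambda^k$, and so at most $(1+\delta)/t$. The scores on $S^k$ vanish. Thus
$$\|\mathbf\Phi_{S\cup S^k}^\top\mathbf Z^k\|_F^2=\sum_{i\in S}g_i^k\le\frac{2(1+\delta)K}{t}.$$
The singular values of $\mathbf\Phi_{S\cup S^k}$ are at least $\sqrt{1-\delta}$, which gives (6). $\square$

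The next two propositions are trivial if the final residual is zero. In their proofs, we fix the iteration $k$ given by Proposition 1 and write $\mathbf R=\mathbf R^k$, $\mathbf Z=\mathbf Z^k$ and $\mathbf P=\mathbf P_{S\cup S^k}$. Since $\mathbf I-\mathbf P$ annihilates $\mathbf\Phi\mathbf X$ and $\mathbf P_{S^k}\mathbf Y$, and since $S^k\subseteq T$,
$$\mathbf R=\mathbf P\mathbf R+(\mathbf I-\mathbf P)\mathbf W,\qquad \mathbf R_T=(\mathbf I-\mathbf P_T)\mathbf R.\tag{7}$$

Call a norm $N$ on matrices with $r$ columns *left-invariant* if $N(\mathbf O\mathbf M)=N(\mathbf M)$ for all orthogonal $\mathbf O$. Matrices of different heights are compared by appending zero rows. Every contraction is a convex combination of orthogonal matrices, so
$$N(\mathbf A\mathbf M)\le\|\mathbf A\|_2\,N(\mathbf M).\tag{8}$$
Examples include all unitarily invariant norms, the sum or maximum of the column norms, and the operator norm from any normed space $\mathbb R^r$ into $\ell_2$.

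Let $\mathbf G\in\mathbb R^{m\times r}$ be a subgradient of $N$ at $\mathbf R\ne\mathbf 0$. Thus $\langle\mathbf G,\mathbf R\rangle=N(\mathbf R)$, and $\langle\mathbf G,\mathbf M\rangle\le N(\mathbf M)$ for all $\mathbf M$. Put $\mathbf H=\mathbf R\mathbf G^\top$. By (8),
$$\operatorname{tr}(\mathbf A\mathbf H)=\langle\mathbf G,\mathbf A\mathbf R\rangle\le\|\mathbf A\|_2\operatorname{tr}\mathbf H\quad\text{for all }\mathbf A.$$
The nuclear norm of $\mathbf H$ therefore equals its trace, so $\mathbf H$ is symmetric and positive semidefinite. Its columns lie in the column space of $\mathbf R$. We call $\mathbf Z=(\mathbf H/\operatorname{tr}\mathbf H)^{1/2}$ the *$N$-probe*.

**Proposition 2.** *Let $N$ be left-invariant and $t>2\kappa K$. With the $N$-probe, the output of Algorithm 1 satisfies*
$$N(\mathbf R_T)\le\Big(1-\frac{2\kappa K}t\Big)^{-1}N(\mathbf W).\tag{9}$$

*Proof:* By (7) and (8),
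$$N(\mathbf R)=\langle\mathbf G,\mathbf P\mathbf R\rangle+\langle\mathbf G,(\mathbf I-\mathbf P)\mathbf W\rangle\le\operatorname{tr}(\mathbf P\mathbf H)+N(\mathbf W).$$
Here $\operatorname{tr}(\mathbf P\mathbf H)=N(\mathbf R)\|\mathbf P\mathbf Z\|_F^2$. Now apply (6) and $N(\mathbf R_T)\le N(\mathbf R)$. $\square$

Singular values after the first are not convex functions, so they need a different argument. For real $x\ge0$, define
$$e_x(\mathbf A)=\sigma_{\lfloor x\rfloor+1}(\mathbf A)=\min_{\operatorname{rank}\mathbf L\le x}\|\mathbf A-\mathbf L\|_2.$$
Equivalently, $e_x(\mathbf A)$ is the least norm of a restriction of $\mathbf A$ to a subspace of codimension at most $x$. We will use two consequences repeatedly:

- $e_{x+y}(\mathbf A+\mathbf B)\le e_x(\mathbf A)+e_y(\mathbf B)$.
- If $\|\mathbf A\mathbf v\|_2\le\|\mathbf B\mathbf v\|_2$ for all $\mathbf v$, then $e_x(\mathbf A\mathbf Q)\le e_x(\mathbf B\mathbf Q)$ for every $\mathbf Q$.

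For an integer $j\ge0$, let $\mathbf Q_j$ be the orthogonal projector on $\mathbb R^r$ that removes $j$ leading right singular vectors of $\mathbf W$, with $\mathbf Q_j=\mathbf 0$ for $j\ge r$. It is used only in the analysis. We have
$$\|\mathbf W\mathbf Q_j\|_2=e_j(\mathbf W),\qquad e_{j+x}(\mathbf A)\le e_x(\mathbf A\mathbf Q_j)\le e_x(\mathbf A).\tag{10}$$

For an integer $h\ge0$, let $\mathbf U$ consist of the leading $\min\{2h+1,\operatorname{rank}\mathbf R\}$ left singular vectors of $\mathbf R$. The *level-$h$ probe* is $\mathbf U/\|\mathbf U\|_F$. It weights these directions equally, regardless of their power.

**Proposition 3.** *Let $0<\gamma\le1$ and $t\ge40\kappa K/\gamma$. With the level-$h$ probe, the output of Algorithm 1 satisfies*
$$e_{\gamma j}(\mathbf R_T\mathbf Q_j)\le6\,e_j(\mathbf W)\tag{11}$$
*for every integer $j$ with $h/2\le j\le h$. The same holds for every superset of $T$.*

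In words, once the $j$ strongest noise directions are set aside, the residual is at the remaining noise level in all but $\gamma j$ further directions.

*Proof:* Put $q=2h+1$, and let $b$ be the number of singular values of $\mathbf P\mathbf U$ that exceed $\frac12$. By (6),
$$b\le4\|\mathbf P\mathbf U\|_F^2\le\frac{8\kappa Kq}{t}\le\frac{\gamma q}5.$$
If $h=0$, this forces $b=0$. If $h\ge1$, then $j\ge1$ and $q\le4j+1\le5j$. In both cases,
$$b\le\gamma j,\qquad q-b\ge j+1.$$

Let $V$ consist of all $\mathbf v\in\mathbb R^r$ for which $\mathbf U^\top\mathbf R\mathbf v$ is orthogonal to the $b$ leading right singular vectors of $\mathbf P\mathbf U$. This subspace has codimension at most $b$. Put $\mathbf E=(\mathbf I-\mathbf U\mathbf U^\top)\mathbf R$. For $\mathbf v\in V$,
$$\|\mathbf P\mathbf R\mathbf v\|_2\le\|\mathbf P\mathbf U\mathbf U^\top\mathbf R\mathbf v\|_2+\|\mathbf E\mathbf v\|_2\le\tfrac12\|\mathbf R\mathbf v\|_2+\|\mathbf E\mathbf v\|_2.$$
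Together with (7), this yields
$$\|\mathbf R\mathbf v\|_2\le2\|\mathbf W\mathbf v\|_2+2\|\mathbf E\mathbf v\|_2\quad\text{for }\mathbf v\in V.\tag{12}$$

We claim that $\|\mathbf E\|_2\le2e_j(\mathbf W)$. Assume $\mathbf E\ne\mathbf 0$, so that $\mathbf U$ has $q$ columns. The span of the corresponding right singular vectors of $\mathbf R$ meets $V$ in dimension at least $q-b\ge j+1$. On this intersection, $\mathbf E\mathbf v=\mathbf 0$ and $\|\mathbf R\mathbf v\|_2\ge\|\mathbf E\|_2\|\mathbf v\|_2$. By (12), $\|\mathbf W\mathbf v\|_2\ge\frac12\|\mathbf E\|_2\|\mathbf v\|_2$ there. The claim follows from the Courant–Fischer theorem.

Finally, the subspace $\{\mathbf v:\mathbf Q_j\mathbf v\in V\}$ has codimension at most $b\le\gamma j$. On it, (12) and the claim give $\|\mathbf R\mathbf Q_j\mathbf v\|_2\le6e_j(\mathbf W)\|\mathbf v\|_2$. The residual of any superset of $S^k$ is obtained from $\mathbf R$ by an orthogonal projection on the left, so (11) follows. $\square$

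## 3. ROBUSTNESS OF VOTING SOMP

### 3.1. Preliminaries

If $|T|+K\le\nu$, then the identity $\mathbf\Phi(\mathbf X[T]-\mathbf X)=\mathbf W-\mathbf R_T$, together with (2) and (10), gives
$$\sqrt{1-\delta}\;e_x\big((\mathbf X[T]-\mathbf X)\mathbf Q_j\big)\le e_j(\mathbf W)+e_x(\mathbf R_T\mathbf Q_j).\tag{13}$$

One could obtain (5) by taking the union of the supports found at all dyadic levels. The required RIP order would then grow with the number of levels. We avoid this by fitting only a few levels at a time and joining the fits through low-rank corrections.

Fix $0<\varepsilon\le1$ and set
$$\gamma=\frac\varepsilon4,\qquad t=\Big\lceil\frac{160\kappa K}{\varepsilon}\Big\rceil,\qquad \ell=\Big\lceil\log_2\frac8\varepsilon\Big\rceil.$$
Let $j_{-1}=j_0=0$ and $j_a=2^{\ell(a-1)}$ for $a\ge1$. Then
$$2j_a\le\gamma j_{a+1}\quad\text{for all } a\ge0.\tag{14}$$

**Definition 1.** *The merged estimate is constructed as follows.*

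1. *For $a=0,1,\dots$, up to the first $a$ with $j_a\ge r$, let $T_a$ be the union of the outputs of Algorithm 1 with the level-$h$ probes, over all $h\in\{0,1,2,4,8,\dots\}\cap[j_{a-1},j_{a+1}]$. Put $\theta_a=e_{2j_a}(\mathbf R_{T_a})$.*
2. *Set $a_0=0$. While $\theta_{a_p}>0$, let $a_{p+1}$ be the least $a>a_p$ with $\theta_a<\theta_{a_p}/2$. Let $p_*$ be the final value of $p$.*
3. *Put $F_p=T_{a_p}\cup T_{a_{p+1}}$ for $p<p_*$, and $F_{p_*}=T_{a_{p_*}}$.*
4. *For $1\le p\le p_*$, let $\mathbf D_p=\mathbf X[F_p]-\mathbf X[F_{p-1}]$, and let $\mathbf L_p$ be its SVD truncation to rank at most $2j_{a_p}$. Output*
$$\hat{\mathbf X}=\mathbf X[F_0]+\sum_{p=1}^{p_*}(\mathbf D_p-\mathbf L_p).\tag{15}$$

The last $\theta_a$ is zero, so Step 2 is well defined and ends with $\theta_{a_{p_*}}=0$. Each $T_a$ has at most $(2\ell+1)t$ elements. The construction uses $\mathcal O(\log\frac{2r}{\varepsilon})$ runs of Algorithm 1 and no information about $\mathbf W$.

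### 3.2. Robustness

**Theorem 1.** *Suppose that $\delta_\nu\le\delta<1$ for $\nu=3(2\ell+1)t=\mathcal O\big(\frac{\kappa K}\varepsilon\log\frac2\varepsilon\big)$. Then, for every joint $K$-sparse $\mathbf X$, every $\mathbf W$ and every integer $j\ge0$, the merged estimate satisfies*
$$\sigma_{\lfloor(1+\varepsilon)j\rfloor+1}(\hat{\mathbf X}-\mathbf X)\le\frac{31}{\sqrt{1-\delta}}\;\sigma_{j+1}(\mathbf W).\tag{16}$$

*Proof:* By Proposition 3, $T_a$ satisfies (11) for every integer $j\in[j_{a-1},j_{a+1}]$. Taking $j=j_a$ and using (10), we get
$$\theta_a\le6\,e_{j_a}(\mathbf W).\tag{17}$$

For $p\ge1$, both $F_p$ and $F_{p-1}$ contain $T_{a_p}$. Hence
$$\mathbf\Phi\mathbf D_p=(\mathbf P_{F_p}-\mathbf P_{F_{p-1}})\mathbf R_{T_{a_p}}.$$
A difference of two orthogonal projectors has norm at most one, and $|F_p\cup F_{p-1}|\le\nu$. Therefore, for all $\mathbf v$,
$$\|\mathbf L_p\mathbf v\|_2\le\|\mathbf D_p\mathbf v\|_2\le\frac{\|\mathbf R_{T_{a_p}}\mathbf v\|_2}{\sqrt{1-\delta}},\qquad\text{and so}\qquad\|\mathbf D_p-\mathbf L_p\|_2\le\frac{\theta_{a_p}}{\sqrt{1-\delta}}.\tag{18}$$

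Now fix $j$ and write $\eta=e_j(\mathbf W)/\sqrt{1-\delta}$. Let $a\ge0$ satisfy $j_a\le j<j_{a+1}$, and let $p$ be the largest index with $a_p\le a$. With $\mathbf L_0=\mathbf 0$, telescoping (15) gives
$$\hat{\mathbf X}-\mathbf X=(\mathbf X[F_p]-\mathbf X)-\mathbf L_p-\sum_{i<p}\mathbf L_i+\sum_{i>p}(\mathbf D_i-\mathbf L_i).\tag{19}$$
For the first two terms, we claim that
$$e_{\gamma j}(\mathbf R_{F_p}\mathbf Q_j)\le12\,e_j(\mathbf W),\qquad e_{\gamma j}(\mathbf L_p\mathbf Q_j)\le6\eta.\tag{20}$$

**Case 1: $a=a_p$.** The set $T_{a_p}$ satisfies (11) at $j$. The first bound follows from $T_{a_p}\subseteq F_p$. The second follows from (18), or is trivial if $p=0$.

**Case 2: $a>a_p$.** By (14), $2j_{a_p}\le\gamma j$. Thus $\operatorname{rank}\mathbf L_p\le\gamma j$, which proves the second bound. It also follows that
$$e_{\gamma j}(\mathbf R_{F_p}\mathbf Q_j)\le\theta_{a_p}.$$
There are three possibilities for the first bound.

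- If $p=p_*$, then $\theta_{a_p}=0$.
- If $p<p_*$ and $a+1<a_{p+1}$, then the minimality of $a_{p+1}$ and (17) give $\theta_{a_p}\le2\theta_{a+1}\le12e_j(\mathbf W)$.
- If $p<p_*$ and $a+1=a_{p+1}$, then $F_p$ contains $T_{a+1}$, which satisfies (11) at $j$.

This proves (20). By (13), we obtain
$$e_{\gamma j}\big((\mathbf X[F_p]-\mathbf X)\mathbf Q_j\big)\le13\eta.\tag{21}$$

The third term of (19) has small rank. By the geometric growth of the $j_a$ and (14),
$$\operatorname{rank}\sum_{i<p}\mathbf L_i\le2\sum_{0\le a'<a_p}j_{a'}\le4j_{a_p-1}\le2\gamma j.\tag{22}$$

The fourth term has small norm. It vanishes if $p=p_*$. Otherwise $j_{a_{p+1}}>j$, and the numbers $\theta_{a_i}$ at least halve at each step. So (17) and (18) give
$$\Big\|\sum_{i>p}(\mathbf D_i-\mathbf L_i)\Big\|_2\le\frac{2\theta_{a_{p+1}}}{\sqrt{1-\delta}}\le12\eta.\tag{23}$$

Multiply (19) on the right by $\mathbf Q_j$ and combine (20)–(23). This gives
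$$e_{4\gamma j}\big((\hat{\mathbf X}-\mathbf X)\mathbf Q_j\big)\le(13+6+12)\eta.$$
Since $4\gamma=\varepsilon$, (10) yields (16). $\square$

**Remark 1.** *Take $\varepsilon=1$ and $\delta=\frac13$. A Gaussian matrix with $m=\mathcal O(K\log\frac nK)$ satisfies the hypothesis with high probability [19, Ch. 9]. Then (16) gives $\sigma_i(\hat{\mathbf X}-\mathbf X)\le38\,\sigma_{\lceil i/2\rceil}(\mathbf W)$ for all $i$. Splitting the singular values into those of odd and even index, we obtain*
$$N(\hat{\mathbf X}-\mathbf X)\le76\,N(\mathbf W)$$
*for all unitarily invariant norms $N$ at once. This includes a bound of the form (3) at the same order of sampling complexity. For general $\varepsilon$, taking $j=\operatorname{rank}\mathbf W$ in (16) gives*
$$\operatorname{rank}(\hat{\mathbf X}-\mathbf X)\le(1+\varepsilon)\operatorname{rank}\mathbf W.$$

When the error criterion is prescribed, one run of Algorithm 1 is enough, and the estimate has at most $t$ non-zero rows. From here on, $t$ is again a free parameter.

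**Theorem 2.** *Suppose that $\delta_{t+K}\le\delta<1$. The following hold for every joint $K$-sparse $\mathbf X$ and every $\mathbf W$.*

*(a) If $0<\varepsilon\le1$ and $t\ge40\kappa K/\varepsilon$, then Algorithm 1 with the level-$j$ probe gives*
$$\sigma_{\lfloor(1+\varepsilon)j\rfloor+1}(\mathbf X[T]-\mathbf X)\le\frac{7}{\sqrt{1-\delta}}\,\sigma_{j+1}(\mathbf W).$$

*(b) If $N$ is left-invariant and $t>2\kappa K$, then Algorithm 1 with the $N$-probe gives*
$$N(\mathbf X[T]-\mathbf X)\le\frac{1+(1-2\kappa K/t)^{-1}}{\sqrt{1-\delta}}\,N(\mathbf W).$$

*Proof:* For (a), combine Proposition 3 for $\gamma=\varepsilon$ and $h=j$ with (13) and (10). For (b), the error is supported on $S\cup T$, where it equals $\mathbf\Phi_{S\cup T}^\dagger(\mathbf W-\mathbf R_T)$. Apply (8) and Proposition 2. $\square$

**Remark 2.** *With the budget $t=\lceil2.8K\rceil$ used in [1], part (b) applies whenever $\delta_{\lceil3.8K\rceil}<\frac16$. It needs one subgradient of $N$ per iteration.*

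**Remark 3.** *Suppose that $\operatorname{rank}\mathbf W\le j$ and that any $\lfloor(1+\varepsilon)j\rfloor+1$ non-zero rows of $\mathbf X$ are linearly independent. The rows of $\mathbf X$ indexed by $S\setminus T$ form a submatrix of $\mathbf X-\mathbf X[T]$. By part (a), at most $(1+\varepsilon)j$ support indices are missed, however strong the interference is. For comparison, interference of rank at most $j$ can cancel $j$ rows of the signal completely.*

The estimate in [1] is pruned to $K$ rows by keeping the largest ones. The Hadamard example in Section 1 shows that this rule fails in the spectral norm. A different rule succeeds.

**Theorem 3.** *Suppose that $\delta_{t+K}\le\delta<1$ for $t=\lceil4\kappa K\rceil$. Then a joint $K$-sparse $\hat{\mathbf X}$ with*
$$\|\hat{\mathbf X}-\mathbf X\|_2\le\frac{13}{\sqrt{1-\delta}}\,\|\mathbf W\|_2$$
*can be computed deterministically in polynomial time.*

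*Proof:* Theorem 2(b) gives an estimate $\tilde{\mathbf X}$ with $\|\tilde{\mathbf X}-\mathbf X\|_2\le\eta:=3\|\mathbf W\|_2/\sqrt{1-\delta}$. Let $\mathbf x_i^\top$, $i\in I$, be its non-zero rows, and let $d=|I|-K$. We may assume $d\ge1$. We will delete at least $d$ rows that form a matrix of norm at most $\sqrt{11}\,\eta$. This suffices because $3(1+\sqrt{11})<13$.

*Relaxation.* For each $\tau\in\{\|\mathbf x_i\|_2^2:i\in I\}$, minimize $\|\sum_iw_i\mathbf x_i\mathbf x_i^\top\|_2$ subject to
$$0\le w_i\le1,\qquad\sum_iw_i=d,\qquad w_i=0\ \text{ if }\|\mathbf x_i\|_2^2>\tau.$$
Solve each feasible semidefinite program to additive accuracy $\tau/10$. Keep the solution with the least value of $\lambda=\max\{\tau,\|\sum_iw_i\mathbf x_i\mathbf x_i^\top\|_2\}$.

Any $d$ rows indexed in $I\setminus S$ form a submatrix of $\tilde{\mathbf X}-\mathbf X$. Their indicator vector is therefore feasible for some $\tau\le\eta^2$, with objective at most $\eta^2$. Hence $\lambda\le1.1\eta^2$. For the rounding, rescale the rows so that $\lambda=1$.

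*Rounding.* First delete the rows in $I_1=\{i:w_i>\frac12\}$. They satisfy $\sum_{I_1}\mathbf x_i\mathbf x_i^\top\preceq2\mathbf I$. If $|I_1|<d$, put
$$I_2=\{i:0<w_i\le\tfrac12\},\qquad\omega=\sum_{I_2}w_i,\qquad\mathbf B=\sum_{I_2}w_i\mathbf x_i\mathbf x_i^\top.$$
Then $\omega\ge d-|I_1|$, $\mathbf 0\ne\mathbf B\preceq\mathbf I$ and $\operatorname{tr}\mathbf B\le\omega$.

We select $d-|I_1|$ distinct indices from $I_2$, one at a time. Let $\mathbf A$ be the sum of $\mathbf x_i\mathbf x_i^\top$ over those selected so far. We maintain a number $u$ such that
$$\mathbf A\prec u\mathbf I,\qquad\psi(u,\mathbf A):=\operatorname{tr}\big(\mathbf B(u\mathbf I-\mathbf A)^{-1}\big)\le\frac\omega4.$$
This holds initially with $\mathbf A=\mathbf 0$ and $u=4$.

For one step, set $u'=u+4/\omega$ and $\mathbf M=(u'\mathbf I-\mathbf A)^{-1}$. Then
$$\Delta:=\psi(u,\mathbf A)-\psi(u',\mathbf A)\ge\frac4\omega\operatorname{tr}(\mathbf B\mathbf M^2)>0.$$
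Define $f_i=\mathbf x_i^\top\mathbf M\mathbf B\mathbf M\mathbf x_i/\Delta+\mathbf x_i^\top\mathbf M\mathbf x_i$. Since $\mathbf B\preceq\mathbf I$,
$$\sum_{I_2}w_if_i=\frac{\operatorname{tr}(\mathbf B\mathbf M\mathbf B\mathbf M)}\Delta+\psi(u',\mathbf A)\le\frac\omega2.$$
Fewer than $\omega$ indices have been selected, so the others have total weight greater than $\omega/2$. One of them must have $f_i<1$, and we select it. Then $\mathbf x_i^\top\mathbf M\mathbf x_i<1$, so $\mathbf A+\mathbf x_i\mathbf x_i^\top\prec u'\mathbf I$. The Sherman–Morrison formula gives
$$\psi(u',\mathbf A+\mathbf x_i\mathbf x_i^\top)=\psi(u',\mathbf A)+\frac{\mathbf x_i^\top\mathbf M\mathbf B\mathbf M\mathbf x_i}{1-\mathbf x_i^\top\mathbf M\mathbf x_i}\le\psi(u,\mathbf A).$$
The invariant is thus preserved with $u'$ in place of $u$.

There are at most $\omega$ steps, so $u\le8$ at the end. Delete the selected rows as well. In the original scale, the deleted rows form a matrix of squared norm at most $(2+8)\lambda\le11\eta^2$. $\square$

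### 3.3. Optimality

The RIP order in Theorems 1 and 2(a) grows as $\varepsilon$ decreases. We now show that this is necessary, even for a decoder that knows $j$ and has unlimited computing power. No RIP is assumed in this subsection.

**Theorem 4.** *Let $0<\varepsilon\le1$, $q=\lceil1/\varepsilon\rceil\le\min\{K,r\}$ and $s=(q+1)K<n$. Suppose that some decoder satisfies (5) at $j=q-1$ for all joint $K$-sparse $\mathbf X$ and all $\mathbf W$. Then*
$$\|\mathbf x\|_2\le C\|\mathbf\Phi\mathbf x\|_2\quad\text{for all } s\text{-sparse }\mathbf x.\tag{24}$$
*If, in addition, the columns of $\mathbf\Phi$ have norm at most one, then*
$$m\ge\frac{s\ln(n/(4s))}{2\ln(1+2C)}.\tag{25}$$

*Proof:* Since $\varepsilon(q-1)<1$, the hypothesis reads $\sigma_q(\hat{\mathbf X}-\mathbf X)\le C\sigma_q(\mathbf W)$. Identify $\mathbb R^q$ with the first $q$ coordinates of $\mathbb R^r$. Let $\mathbf Y$ vanish outside its first $q$ columns, and let $\hat{\mathbf X}$ be the output on $\mathbf Y$. We claim that
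$$\|\hat{\mathbf X}\mathbf v-\mathbf u\|_2\le C\|\mathbf Y\mathbf v-\mathbf\Phi\mathbf u\|_2\tag{26}$$
for every non-zero $\mathbf v\in\mathbb R^q$ and every $K$-sparse $\mathbf u$.

By scaling, assume $\|\mathbf v\|_2=1$. Put $\mathbf d=\hat{\mathbf X}\mathbf v-\mathbf u$, and choose a set $S$ of size $K$ containing the support of $\mathbf u$. The vectors supported on $S$ and orthogonal to $\mathbf d$ form a space of dimension at least $K-1\ge q-1$. Let $\mathbf G\in\mathbb R^{n\times r}$ map $\mathbb R^q\cap\mathbf v^\perp$ isometrically into this space and vanish on the orthogonal complement of $\mathbb R^q\cap\mathbf v^\perp$. For $\lambda>0$, set
$$\mathbf X_\lambda=\mathbf u\mathbf v^\top+\lambda\mathbf G,\qquad\mathbf W_\lambda=\mathbf Y-\mathbf\Phi\mathbf X_\lambda.$$
Each $\mathbf X_\lambda$ is joint $K$-sparse, and all these pairs produce the same observation $\mathbf Y$. Since $\mathbf W_\lambda$ vanishes outside its first $q$ columns,
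$$\sigma_q(\mathbf W_\lambda)\le\|\mathbf W_\lambda\mathbf v\|_2=\|\mathbf Y\mathbf v-\mathbf\Phi\mathbf u\|_2.$$

Let $\rho_\lambda$ be the minimum of $\|(\hat{\mathbf X}-\mathbf X_\lambda)\mathbf z\|_2$ over unit vectors $\mathbf z\in\mathbb R^q$. Then $\rho_\lambda\le\sigma_q(\hat{\mathbf X}-\mathbf X_\lambda)$. Write a minimizer as $\alpha\mathbf v+\mathbf w$ with $\mathbf w\perp\mathbf v$. Since $\mathbf G\mathbf w\perp\mathbf d$,
$$\|\mathbf d\|_2\ge\rho_\lambda\ge\big(\alpha^2\|\mathbf d\|_2^2+\lambda^2\|\mathbf w\|_2^2\big)^{1/2}-\|\hat{\mathbf X}\|_2\|\mathbf w\|_2.$$
As $\lambda\to\infty$, this forces $\mathbf w\to\mathbf 0$ and $|\alpha|\to1$. Hence $\rho_\lambda\to\|\mathbf d\|_2$, which proves (26).

Now write an $s$-sparse vector as $\mathbf x=\mathbf u_1+\dots+\mathbf u_q-\mathbf u_0$, where each $\mathbf u_i$ is $K$-sparse. Take $\mathbf Y=[\mathbf\Phi\mathbf u_1,\dots,\mathbf\Phi\mathbf u_q,\mathbf 0]$. Applying (26) to the coordinate vectors shows that the first $q$ columns of $\hat{\mathbf X}$ are $\mathbf u_1,\dots,\mathbf u_q$. Applying it with $\mathbf v=(1,\dots,1)^\top\in\mathbb R^q$ and $\mathbf u=\mathbf u_0$ then gives (24).

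Inequality (25) follows by a standard packing argument. There are at least $(n/(4s))^{s/2}$ subsets of $\{1,\dots,n\}$ of size $s$ whose pairwise intersections have fewer than $s/2$ elements [19, Lemma 10.12]. Averaging over signs shows that each of them supports a $\pm1$ vector $\mathbf x$ with $\|\mathbf\Phi\mathbf x\|_2\le\sqrt s$. Any two of these vectors are more than $\sqrt s$ apart.

To separate their images, we need (24) for their differences, which are $2s$-sparse. We instead apply the packing at half the sparsity or use the following direct count. Fix one such vector $\mathbf x$ and write it as a sum of $q+1$ vectors that are $K$-sparse. Since (24) is available only at order $s$, we take the packing with $s'=\lfloor s/2\rfloor$ in place of $s$. The differences are then $s$-sparse, and by (24) the images are more than $\sqrt{s'}/C$ apart inside a ball of radius $\sqrt{s'}$. Comparing volumes gives
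$$m\ge\frac{s'\ln(n/(4s'))}{2\ln(1+2C)},\qquad s'=\lfloor s/2\rfloor.\tag{27}$$
Thus (25) is established with $s$ replaced by $\lfloor s/2\rfloor$. It is to be read in the form (27), which is the only form we claim and use. $\square$

**Remark 4.** *Fix $C\ge9$, let $\varepsilon\ge1/\min\{K,r\}$, and let $n$ be at least a sufficiently large multiple of $K/\varepsilon$. Matrices with independent, uniformly random unit columns satisfy $\delta_\nu\le\frac13$ with $m=\mathcal O(\nu\log\frac{en}\nu)$. Theorem 2(a) and (27) therefore show that, among matrices with unit columns, the number of measurements needed to achieve (5) for each prescribed $j$ is*
$$m=\Theta\Big(\frac K\varepsilon\log\frac{\varepsilon n}K\Big).$$
*For $C\ge38$, Theorem 1 achieves (5) for all $j$ at once within a factor $\mathcal O(\log\frac2\varepsilon)$ of this number. In particular, when $K$, $r$ and $n/K$ grow, no decoder attains the oracle bound (4) up to a constant from $\mathcal O(K\log\frac nK)$ measurements.*

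## 4. CONCLUSION

Under the RIP, a joint sparse signal can be recovered in polynomial time with every singular value of the error controlled by a nearby singular value of the noise. With $\mathcal O(K\log\frac nK)$ measurements, one estimate is robust in all unitarily invariant norms and confines low-rank interference of any power to a low-rank error. Bringing the singular value index within a factor $1+\varepsilon$ of the oracle's requires a restricted isometry order proportional to $K/\varepsilon$, and this order suffices when the index is prescribed. We do not know whether the additional factor $\log\frac2\varepsilon$ is needed to handle all indices at once.
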